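# STABLE BILEVEL REGULARIZATION OF PSEUDOMONOTONE EQUILIBRIUM PROBLEMS WITH AN INEXACT BIFUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Hung and Muu gave a strongly convergent algorithm for finding the solution of a pseudomonotone equilibrium problem nearest to a given point. Their bifunction is weakly continuous and exactly known. We solve this bilevel problem when only a perturbation of level $\delta$ is available. The perturbed bifunction is convex and lower semicontinuous in its second variable, but need not be pseudomonotone or have an equilibrium. Weak continuity of the exact bifunction is relaxed to norm semicontinuity and a lower bound on bounded sets. With regularization parameter $\alpha$, our iterates stay within $5\delta/\alpha$, plus a chosen tolerance, of a curve ending at the nearest solution. The outputs converge strongly as $\alpha$, $\delta/\alpha$ and the tolerance tend to zero. Under growth of order $q\ge1$ we attain accuracy $O(\delta^{1/(2q-1)})$, knowing $\delta$ but not $q$. For $q>1$, in an infinite-dimensional Hilbert space, no method that evaluates the data at finitely many first arguments has a better worst-case order. We also construct regularized solutions that depend on the pseudomonotone bifunction in a Lipschitz way, with a constant of optimal order.

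**Keywords**: Pseudomonotone equilibrium problem, bilevel optimization, inexact data, regularization, Lipschitz stability.

**Mathematics Subject Classifications**: 47J06, 49J40, 65J20, 90C33.

# 1 INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. By a *bifunction* we mean a function $f:C\times C\to\mathbb R$ that vanishes on the diagonal. We consider the equilibrium problem

$$\text{Find } x\in C:\ f(x,y)\ge 0\quad\forall y\in C. \tag{EP}$$

Its solution set is denoted by $S(C,f)$. Given a guess $x^g\in C$, the associated bilevel problem is

$$\min\{\|x-x^g\|^2:\ x\in S(C,f)\}. \tag{BO}$$

Dinh, Hung and Muu [6] proposed (BO) as a way to regularize (EP). Their Theorem 4.1 shows that a hybrid extragradient-cutting plane algorithm converges strongly to the solution $x^*$ of (BO). It assumes that (EP) is solvable and that $f$ is pseudomonotone, jointly weakly continuous, and convex and subdifferentiable in its second variable.

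That theorem concerns exact data. A regularization method must also handle a bifunction $g$ that only approximates $f$. We measure the error by

$$d(f,g):=\inf\{\delta\ge0:\ |f(x,y)-g(x,y)|\le\delta\|x-y\|\ \ \forall x,y\in C\}.$$

For variational inequalities, where $f(x,y)=\langle F(x),y-x\rangle$, this is at most the uniform distance between the operators. Problem (BO) is unstable under such errors. For $C=[0,1]$, $x^g=0$, $f=0$ and $g(x,y)=\delta(x-y)$, its solution jumps from $0$ to $1$, however small $\delta>0$ is.

For monotone problems the remedy is Browder–Tikhonov regularization [1, 4, 13]:

$$\text{Find } x\in C:\ f(x,y)+\alpha\langle x-x^g,y-x\rangle\ge0\quad\forall y\in C. \tag{REP}$$

Its solution is unique and moves by at most $\delta/\alpha$ under an error $\delta$. For pseudomonotone and other nonmonotone problems there are qualitative convergence theorems for (REP) [8, 10]. However, its solutions may then admit no continuous selection at all (Example 3.1).

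Later algorithms allow more general upper levels [16]. Others find some solution of (EP) without monotonicity [5, 7] and without joint weak continuity [7]. These results concern the exact bifunction. Rates for hierarchical problems have been obtained with exact monotone operators [3, 15], and lower bounds for convex bilevel minimization with exact oracles [17]. We know of no earlier result giving Lipschitz stability, or the best attainable accuracy under worst-case data errors, for (BO) with a pseudomonotone lower level.

We prove three results, under the assumptions of Section 2, which are weaker than those of [6, Theorem 4.1]. The set $C$ is always known exactly.

1. The main result, Theorem 4.1, extends strong convergence to inexact data of any level $\delta_k\to0$. It also shows that the iterates obey an error bound of the same order $\delta/\alpha$ as in the monotone theory. The case $\delta_k=0$ gives the conclusion of [6, Theorem 4.1] by a different algorithm.
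2. Under growth of order $q$, the algorithm attains accuracy $O(\delta^{1/(2q-1)})$ (Corollary 4.1). For $q>1$ and $C=\mathcal H$ infinite-dimensional, this order is optimal among deterministic and randomized methods that use finitely many sections $g(x,\cdot)$ (Theorem 5.1).
3. On the class of solvable pseudomonotone problems there are single-valued regularized solutions that converge to $x^*$ and have, up to an absolute factor, the Lipschitz constant of monotone Tikhonov regularization (Theorem 3.1).

Several ideas are borrowed. Restricting an ill-posed problem to a growing family of bounded sets comes from Ivanov's method of quasi-solutions [9]. The use of curvature of the feasible set in place of strong convexity goes back to Levitin and Polyak [12]. Our parameter choice is Lepskii's principle [11], and the lower bound hides a direction from the method, as in Nemirovsky and Yudin [14].

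Section 2 describes a curve joining $x^g$ to $x^*$. Section 3 obtains the Lipschitz regularization by averaging along this curve. Section 4 shows how to follow the curve with inexact data, and Section 5 proves the lower bounds.

# 2 A SOLUTION CURVE FOR PSEUDOMONOTONE EPS

**Definition 2.1.** A bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$. If $S:=S(C,f)\neq\emptyset$, we say that $f$ has *growth of order $q\ge1$ with constant $\mu>0$* if

$$f(x,p)\le-\mu\,\mathrm{dist}(x,S)^q\quad\forall x\in C,\ p\in S. \tag{1}$$

Condition (1) is the bifunction form of the sharpness inequality in [3, Section 1.3]. We assume it only for rates. The other assumptions are these:

$(A_1)$ $f(\cdot,y)$ is upper semicontinuous in the norm topology for each $y\in C$;

$(A_2)$ $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;

$(A_3)$ for every bounded $K\subseteq C$ and $\kappa>0$ there is $G\ge0$ such that $f(x,y)\ge-\kappa-G\|x-y\|$ for all $x,y\in K$.

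Let $\mathcal P$ be the class of pseudomonotone bifunctions that satisfy $(A_1)$, $(A_2)$ and $S(C,f)\ne\emptyset$.

**Remark 2.1.** The hypotheses of [6, Theorem 4.1] imply $(A_1)$–$(A_3)$. Only $(A_3)$ needs an argument. If it fails, there are $\kappa>0$ and sequences $x_n\rightharpoonup x$, $y_n\rightharpoonup y$ in $C$ with $f(x_n,y_n)<-\kappa-n\|x_n-y_n\|$. Weak continuity gives $f(x_n,y_n)\to f(x,y)\in\mathbb R$, so $\|x_n-y_n\|\to0$. Hence $x=y$ and $0\le-\kappa$, a contradiction.

The converse is false. For example, $f(x,y)=\langle F(x),y-x\rangle$ satisfies $(A_1)$–$(A_3)$ whenever $F$ is continuous and bounded on bounded sets. On an infinite-dimensional space it is not weakly continuous even for $F(x)=x$.

We recall a standard fact, with its short proof.

**Proposition 2.1.** (See [2].) *Let $f\in\mathcal P$, and let $K\subseteq C$ be nonempty, closed and convex. Then*
$$S(K,f)=\{x\in K:\ f(y,x)\le0\ \ \forall y\in K\}.$$
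*This set is closed and convex, and it is nonempty if $K$ is bounded.*

*Proof.* The inclusion $\subseteq$ is pseudomonotonicity. Let $x$ belong to the right-hand side, let $y\in K$, and put $y_t=x+t(y-x)$ for $0<t<1$. Then

$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,x)\le tf(y_t,y), \tag{2}$$

and $(A_1)$ gives $f(x,y)\ge0$.

The sets $M_y=\{x\in K:f(y,x)\le0\}$ are closed and convex. If $x$ is a convex combination of $y_1,\dots,y_m\in K$, then $f(x,y_i)\ge0$ for some $i$, so $x\in M_{y_i}$. For bounded $K$, the Fan–KKM lemma in the weak topology gives $\bigcap_{y\in K}M_y\ne\emptyset$. □

From now on we translate the space so that $x^g=0$. For $f\in\mathcal P$ we write $S=S(C,f)$, let $x^*$ be the solution of (BO), and put

$$R=R_f:=\|x^*\|,\qquad K_s:=\{x\in C:\|x\|^2\le s\}\quad(s\ge0).$$

**Lemma 2.1.** *Let $f\in\mathcal P$. For $0\le s<R^2$, the set $S(K_s,f)$ consists of one point $z(s)=z_f(s)$. Put $z(s):=x^*$ for $s\ge R^2$. Then:*

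a) *For every $s\ge0$, $\|z(s)\|^2=\min\{s,R^2\}$ and $f(x,z(s))\le0$ for all $x\in K_s$.*

b) *For $0<s<R^2$ there is $\lambda>0$ such that*
$$f(z(s),y)+\lambda\langle z(s),y-z(s)\rangle\ge0\quad\forall y\in C. \tag{3}$$

c) *$\|z(t)-z(s)\|^2\le|t-s|$ for all $s,t\ge0$. In particular, $\|z(s)-x^*\|^2\le R^2-s$ for $s\le R^2$.*

*Proof.* Since $K_0=\{0\}$, we have $z(0)=0$. Let $0<s<R^2$ and take $z\in S(K_s,f)$, which exists by Proposition 2.1. The point $z$ minimizes $f(z,\cdot)$ on $K_s$, and $0$ is a Slater point for the constraint $\|y\|^2\le s$. Hence there is $\lambda\ge0$ such that $z$ minimizes $f(z,y)+\frac\lambda2\|y\|^2$ on $C$ and $\lambda(\|z\|^2-s)=0$. Testing with $z+t(y-z)$ and letting $t\downarrow0$ gives (3).

Since $\|z\|<R$, we have $z\notin S$. Therefore $\lambda>0$ and $\|z\|^2=s$. The convex set $S(K_s,f)$ thus lies on a sphere, so it is a singleton. Together with Proposition 2.1, this proves a) and b).

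For c), let $s<t$. The cases $s=0$ and $s\ge R^2$ are immediate. Otherwise $f(z(s),z(t))\le0$ by a), so (3) gives $\langle z(s),z(t)-z(s)\rangle\ge0$. Hence
$$\|z(t)-z(s)\|^2\le\|z(t)\|^2-\|z(s)\|^2\le t-s.\qquad\square$$

# 3 A LIPSCHITZ REGULARIZATION OF THE BILEVEL PROBLEM

By (3), the interior points of the curve solve (REP), with varying parameters. For a fixed parameter, a stable choice among the solutions of (REP) may be impossible.

**Example 3.1.** Let $C=[0,4]$, $|t|\le1$ and
$$F_t(x)=\tfrac14\big((x-2)^3-(x-2)+t\big)-x .$$
Since $F_t<0$ on $C$, the bifunction $F_t(x)(y-x)$ belongs to $\mathcal P$. The solutions of (REP) with $\alpha=1$ are the points $2+w$ with $w^3-w+t=0$. A continuous selection $w(t)$ would satisfy $w(-1)>1$ and $w(1)<-1$. It would therefore take both values $0$ and $1$. Each of these forces $t=0$, so no such selection exists.

We shall average along the curve instead. Lemma 2.1 only makes the curve Hölder continuous of order $1/2$, so the averaging interval must be chosen with care. Put
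$$p_1(u)=4u^3-3u^4,\qquad p_2(u)=6u^2-8u^3+3u^4 .$$
Both polynomials increase from $0$ to $1$ on $[0,1]$, and

$$p_2-p_1=6u^2(1-u)^2,\qquad p_1'+p_2'=12u(1-u). \tag{4}$$

For a measurable $u:[0,\infty)\to[0,1]$ of bounded support and a continuous $z:[0,\infty)\to\mathcal H$, define

$$a(u)=\int_0^\infty p_1(u(s))\,ds,\qquad b(u)=\int_0^\infty p_2(u(s))\,ds,$$
$$A(z,u)=\int_0^1 z\big((1-\theta)a(u)+\theta b(u)\big)\,d\theta .$$

**Lemma 3.1.** *If $\|z(t)-z(s)\|^2\le|t-s|$ for all $s,t$, then for any two such functions $u,v$,*
$$\|A(z,u)-A(z,v)\|\le4\|u-v\|_{L^2}.$$

*Proof.* We may assume that $u\neq v$ on a set of positive measure. For $t\in[0,1]$ put $u_t=(1-t)u+tv$, $a=a(u_t)$, $b=b(u_t)$ and $m=A(z,u_t)$. Then $a$ and $b$ are polynomials in $t$, and $m$ is continuous. For $0<t<1$, (4) gives
$$\ell:=b-a=6\int u_t^2(1-u_t)^2\,ds>0 .$$
Differentiating $m=\ell^{-1}\int_a^bz(s)\,ds$ with respect to $t$, we obtain
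$$m'=\frac{b'\,(z(b)-m)-a'\,(z(a)-m)}{\ell}.$$
The Hölder bound shows that $\|z(a)-m\|$ and $\|z(b)-m\|$ are at most $\frac23\sqrt\ell$. By (4) and the Cauchy–Schwarz inequality,
$$|a'|+|b'|\le12\int u_t(1-u_t)|v-u|\,ds\le12\sqrt{\ell/6}\;\|v-u\|_{L^2}.$$
The factors involving $\ell$ cancel, and $\|m'\|\le\frac8{\sqrt6}\|v-u\|_{L^2}$. Integration over $t$ completes the proof. □

Define the *residual* $r_f(x)\in[0,\infty]$ of $x\in C$ as the infimum of all $r\ge0$ such that

$$f(x,y)\ge-r\|y-x\|\quad\forall y\in C,\qquad f(y,x)\le r\|y-x\|\quad\forall y\in K_{\|x\|^2}. \tag{5}$$

For $f\in\mathcal P$ it vanishes exactly on $S$. For $\beta>0$, let
$$V_f(\beta):=\inf\{\|x\|^2:\ x\in C,\ r_f(x)\le\beta\}\le R^2$$
be the value of the relaxed bilevel problem. The regularized solution is

$$X_\beta(f):=A(z_f,u_f),\qquad u_f(s):=\min\Big\{1,\max\Big\{0,\ \beta^{-1}\inf_{x\in K_s}r_f(x)-1\Big\}\Big\}.$$

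The function $u_f$ is nonincreasing and vanishes for $s\ge R_f^2$.

**Theorem 3.1.** *Let $f,g\in\mathcal P$ and $\beta>0$. Then:*

a) $\displaystyle\|X_\beta(f)-X_\beta(g)\|\le\frac{6\max\{R_f,R_g\}}{\beta}\,d(f,g)$.

b) $\|X_\beta(f)-x^*\|^2\le R_f^2-V_f(2\beta)$.

c) *$X_\beta(f)\to x^*$ as $\beta\downarrow0$. If (1) holds with $q>1$, then*
$$\|X_\beta(f)-x^*\|^2\le2R_f(2\beta/\mu)^{1/(q-1)}.$$

*Proof.* a) Put $\delta=d(f,g)$, which we may assume finite, and $\bar R=\max\{R_f,R_g\}$. We have $r_g\le r_f+\delta$ and $r_f\le r_g+\delta$, so $|u_f-u_g|\le\delta/\beta$. Both functions vanish beyond $\bar R^2$. Lemma 3.1 therefore gives

$$\|A(z_f,u_f)-A(z_f,u_g)\|\le4\bar R\delta/\beta. \tag{6}$$

Now let $0<s<b(u_g)$, and write $w=z_g(s)$ and $z=z_f(s)$. Since $u_g$ is nonincreasing, $u_g(s)>0$. Hence $s<R_g^2$ and $r_g(w)>\beta$. Let $\lambda$ be a multiplier in (3) for $g$. Lemma 2.1 a), b) show that $r_g(w)\le\lambda\sqrt s$, so $\lambda>\beta/\bar R$. As $f(w,z)\le0$ and $\|z\|^2\le s=\|w\|^2$,
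$$0\le g(w,z)+\lambda\langle w,z-w\rangle\le\delta\|z-w\|-\frac\lambda2\|z-w\|^2 .$$
Thus $\|z_f(s)-z_g(s)\|\le2\bar R\delta/\beta$. By continuity and $z_f(0)=z_g(0)$, this holds on all of $[0,b(u_g)]$. Hence $\|A(z_f,u_g)-A(z_g,u_g)\|\le2\bar R\delta/\beta$. Adding (6) proves a).

b) We have $u_f(s)=1$ for $s<V_f(2\beta)$. So $[a(u_f),b(u_f)]\subseteq[V_f(2\beta),R^2]$, and Lemma 2.1 c) applies.

c) Suppose that $V_f(\beta)$ does not tend to $R^2$ as $\beta\downarrow0$. Then there are $x_k\in C$ with
$$r_f(x_k)\to0,\qquad\|x_k\|^2\to s<R^2,\qquad x_k\rightharpoonup\bar x\in K_s .$$
By $(A_2)$ and the second inequality in (5), $f(y,\bar x)\le0$ whenever $y\in C$ and $\|y\|^2<s$.

If $y\in K_s\setminus\{\bar x\}$, every point of the open segment between $\bar x$ and $y$ has squared norm less than $s$. So (2) applies and gives $f(\bar x,y)\ge0$. Hence $\bar x=z(s)$, and $\|\bar x\|^2=s$. It follows that $x_k\to\bar x$ strongly. Now $(A_1)$ and the first inequality in (5) give $\bar x\in S$, contradicting $s<R^2$. By b), $X_\beta(f)\to x^*$.

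Finally, assume (1) with $q>1$, and let $r_f(x)\le2\beta$. Taking $y=P_S(x)$ in (5) gives $\mathrm{dist}(x,S)\le(2\beta/\mu)^{1/(q-1)}$. Since $R^2-\|x\|^2\le2R\,\mathrm{dist}(x,S)$, the rate follows from b). □

For monotone problems, (REP) with $\alpha=\beta/R$ has residual at most $\beta$ and Lipschitz constant $R/\beta$. Theorem 3.1 recovers this constant up to an absolute factor. The definition of $X_\beta$ uses global information about $f$, and we do not claim that finitely many evaluations determine it. The next section gives a finite procedure.

# 4 AN EXPANDING BALL ALGORITHM FOR INEXACT DATA

The algorithm receives a bifunction $g$ that satisfies $(A_2)$. It needs no monotonicity of $g$, no continuity of $g$ in the first variable, and no solution of the problem defined by $g$.

**Algorithm 1.** Choose $\alpha>0$ and a tolerance $\eta>0$. Set $x^0:=x^g=0$.

*Iteration $n$* $(n=0,1,\dots)$. Put $s:=(n+1)\eta^2$ and $N:=1$.

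*Step 1.* Put $\gamma:=1/(\alpha N)$ and $y^0:=x^n$. For $j=0,\dots,N-1$, solve the strongly convex program

$$\min\{2\gamma g(y^j,y)+\|y-y^j\|^2:\ y\in C,\ \|y\|^2\le s\}. \tag{7}$$

Let $y^{j+1}$ be its solution and $-\varepsilon_j$ its optimal value. Let $\nu_j\ge0$ be any Lagrange multiplier of the constraint $\|y\|^2-s\le0$.

*Step 2.* If $\sum_j\varepsilon_j>\eta^2$, double $N$ and repeat Step 1.

*Step 3.* If $\sum_j\nu_j<3$, stop and return $\hat x:=x^n$. Otherwise set $x^{n+1}:=y^N$ and go to iteration $n+1$.

**Remark 4.1.** (i) Multipliers exist because $0$ is a Slater point. Also $\varepsilon_j\ge0$, because $y^j$ is feasible for (7). The program (7) is the subproblem of [6], with a quadratic proximal term and one added ball constraint. Only a fixed number of vectors has to be stored.

(ii) Suppose that $f$ satisfies $(A_3)$ and $d(f,g)\le\delta$. Then $N$ is doubled only finitely often in each iteration. Indeed, take $G$ from $(A_3)$ for $K=K_s$ and $\kappa=\alpha\eta^2/4$. Then $\varepsilon_j\le2\gamma\kappa+\gamma^2(G+\delta)^2$, so
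$$\sum_j\varepsilon_j\le\frac{\eta^2}2+\frac{(G+\delta)^2}{\alpha^2N}.$$
This is at most $\eta^2$ once $N\ge2(G+\delta)^2/(\alpha\eta)^2$.

Below, $y^j$, $\varepsilon_j$ and $\nu_j$ refer to the pass of Step 1 that is accepted in Step 2.

**Lemma 4.1.** *For every $y\in C$,*

$$(1+\nu_j)\|y^{j+1}-y\|^2\le\|y^j-y\|^2+2\gamma g(y^j,y)+\nu_j(\|y\|^2-s)+\varepsilon_j. \tag{8}$$

*In an iteration at which the algorithm stops,*

$$-\frac2{\alpha N}\sum_{j=0}^{N-1}g(y^j,y)\le\|\hat x-y\|^2+3\max\{0,\|y\|^2-s\}+\eta^2. \tag{9}$$

*Proof.* The Lagrangian
$$L(y)=2\gamma g(y^j,y)+\|y-y^j\|^2+\nu_j(\|y\|^2-s)$$
attains its minimum $-\varepsilon_j$ over $C$ at $y^{j+1}$. Since $L-(1+\nu_j)\|\cdot\|^2$ is convex,
$$L(y)\ge-\varepsilon_j+(1+\nu_j)\|y-y^{j+1}\|^2 .$$
This is (8). To obtain (9), replace $1+\nu_j$ by $1$ in (8), sum over $j$, and use $\sum\nu_j<3$ and $\sum\varepsilon_j\le\eta^2$. □

We can now prove the main result.

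**Theorem 4.1.** *Let $f\in\mathcal P$ satisfy $(A_3)$. Apply Algorithm 1 to any bifunction $g$ that satisfies $(A_2)$ and $d(f,g)\le\delta$. Put $\Delta:=\delta/\alpha+\eta$.*

a) *The algorithm stops at an index $n\le(R+7\Delta)^2/\eta^2$, and all its iterates satisfy*
$$\|x^n-z_f(n\eta^2)\|\le5\Delta. \tag{10}$$
*In particular, two runs with the same $\alpha,\eta$ and any two such data differ by at most $10\Delta$ at every index that both reach.*

b) *Let $\hat x_k$ be the output for parameters $\alpha_k,\eta_k$ and data $g_k$ satisfying $(A_2)$ and $d(f,g_k)\le\delta_k$. If*
$$\alpha_k\to0,\qquad\eta_k\to0,\qquad\delta_k/\alpha_k\to0,$$
*then $\hat x_k$ converges strongly to the solution $x^*$ of (BO).*

c) *If (1) holds and $\mu\Delta^{2q-2}>34\alpha(2R)^q$, then $\|\hat x-x^*\|\le7\Delta$.*

*Proof.* We divide the proof into four claims.

*Claim 1: Inequality (10) holds, and in every iteration*

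$$\|y^0-z(s)\|\le6\Delta,\qquad\|y^j-z(s)\|\le7\Delta\quad(0\le j\le N). \tag{11}$$

Inequality (10) is trivial for $n=0$. Assume it for $n$, and let $s=(n+1)\eta^2$. Put $e_j=\|y^j-z(s)\|$ and $M=\max_{0\le j\le N}e_j$. By Lemma 2.1 c), $e_0\le5\Delta+\eta\le6\Delta$.

Since $y^j\in K_s$, Lemma 2.1 a) gives $g(y^j,z(s))\le\delta e_j$ and $\|z(s)\|^2\le s$. Taking $y=z(s)$ in (8), we get

$$(1+\nu_j)e_{j+1}^2\le e_j^2+2\gamma\delta M+\varepsilon_j. \tag{12}$$

Summation yields $M^2\le e_0^2+2(\delta/\alpha)M+\eta^2$. Hence
$$M\le e_0+\eta+2\delta/\alpha\le5\Delta+2\eta+2\delta/\alpha=7\Delta,$$
which proves (11).

If the algorithm does not stop, then $\prod_j(1+\nu_j)\ge1+\sum_j\nu_j\ge4$. Iterating (12) gives
$$e_N^2\le\frac{e_0^2}4+2\frac\delta\alpha M+\eta^2\le9\Delta^2+14\Delta\frac\delta\alpha+\eta^2\le23\Delta^2 .$$
So (10) holds for $n+1$.

*Claim 2: The algorithm stops as stated in a).* Each iteration is finite by Remark 4.1. If iteration $n$ does not stop, then some $\nu_j$ is positive, and so $\|y^{j+1}\|^2=s$. By (11) and $\|z(s)\|\le R$, this forces $(n+1)\eta^2\le(R+7\Delta)^2$.

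*Claim 3: Assertion b) holds.* Let $s_k$ be the value of $s$ in the last iteration of run $k$. Here $\Delta_k\to0$ and $\delta_k\to0$. By (11) and Lemma 2.1 c), it suffices to prove that $\liminf s_k\ge R^2$.

Otherwise $s_k\to\bar s<R^2$ along a subsequence. Since $z(\bar s)\notin S$, there are $y\in C$ and $c>0$ with $f(z(\bar s),y)<-2c$. By $(A_1)$, $f(\cdot,y)<-2c$ on a norm neighbourhood of $z(\bar s)$ in $C$.

By (11) and the continuity of $z$, the points $y^j$ of the last iteration tend to $z(\bar s)$ uniformly in $j$. Hence $g_k(y^j,y)\le-c$ for all $j$ when $k$ is large. Now (9) gives
$$\frac{2c}{\alpha_k}\le\|\hat x_k-y\|^2+3\|y\|^2+\eta_k^2 .$$
The right-hand side is bounded, which contradicts $\alpha_k\to0$.

*Claim 4: Assertion c) holds.* Consider the last iteration and put $\rho=\sqrt{\max\{0,R^2-s\}}$. By (11) and Lemma 2.1 c), $\|\hat x-x^*\|\le6\Delta+\rho$. It suffices to exclude $\rho\ge\Delta$.

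In that case $\|\hat x-x^*\|\le7\rho$ and $\|y^j-x^*\|\le8\rho$. Moreover,
$$\mathrm{dist}(y^j,S)\ge R-\sqrt s\ge\frac{\rho^2}{2R}.$$
Thus (1) gives $-g(y^j,x^*)\ge\mu(\rho^2/2R)^q-8\delta\rho$. Taking $y=x^*$ in (9), we obtain
$$\frac{2\mu}\alpha\Big(\frac{\rho^2}{2R}\Big)^q\le49\rho^2+3\rho^2+16\rho\frac\delta\alpha+\eta^2\le68\rho^2 .$$
Hence $\mu\Delta^{2q-2}\le\mu\rho^{2q-2}\le34\alpha(2R)^q$, contrary to the hypothesis. □

No summability of the errors is required in b). For any $\delta_k\to0$ one may take $\alpha_k=\eta_k=\sqrt{\delta_k}+1/k$. With $g_k=f$, Remark 2.1 shows that b) covers every problem covered by [6, Theorem 4.1].

We next choose the parameters from $\delta$ alone. Put

$$E:=\Big(\frac{\delta R^q}{\mu}\Big)^{1/(2q-1)}. \tag{13}$$

**Corollary 4.1.** *Assume the hypotheses of Theorem 4.1 and condition (1), and let $0<\delta\le1$. Let $I$ be the least integer with $2^{-I}\le\delta$. For $i=0,\dots,I$, let $\hat x_i$ be the output for $\eta_i=2^{-i}$ and $\alpha_i=\delta/\eta_i$. Let $l\le I$ be the largest index such that*
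$$\|\hat x_l-\hat x_i\|\le28\eta_i\quad\forall i\le l .$$
*If $68E<1$, then $\|\hat x_l-x^*\|\le42\max\{136E,\delta\}$. In particular, the error is $O(\delta^{1/(2q-1)})$ as $\delta\downarrow0$.*

*Proof.* In run $i$ we have $\Delta=2\eta_i$. The condition of Theorem 4.1 c) becomes
$$(2\eta_i)^{2q-1}>68\cdot2^qE^{2q-1}.$$
Since $136^{2q-1}\ge68\cdot2^q$, it holds whenever $\eta_i>68E$.

Let $m\le I$ be the largest index with $\eta_m>68E$. Then $\eta_m\le\max\{136E,\delta\}$, and $\|\hat x_i-x^*\|\le14\eta_i$ for all $i\le m$. So $m$ passes the test that defines $l$, and $l\ge m$. Therefore
$$\|\hat x_l-x^*\|\le28\eta_m+14\eta_m=42\eta_m.\qquad\square$$

# 5 OPTIMALITY ISSUES

We first show that the constant in Theorem 3.1 has the right order.

**Proposition 5.1.** *Let $C=[0,R]$ with $R>0$, and let $\beta>0$. Suppose that a map $X:\mathcal P\to\mathbb R$ satisfies the accuracy bound of Theorem 3.1 b). Then there are distinct $f,g\in\mathcal P$ with $|X(f)-X(g)|=\frac R{3\beta}\,d(f,g)$.*

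*Proof.* Take $f=0$ and $g(x,y)=3\beta(x-y)$. Since $R_f=0$, the bound forces $X(f)=0$. We have $r_g(x)=3\beta$ for $x<R$, so $V_g(2\beta)=R^2=R_g^2$. This forces $X(g)=R$. Finally, $d(f,g)=3\beta$. □

We turn to the accuracy in Corollary 4.1. Let $C=\mathcal H$. Denote by $\mathcal P(q,\mu,R)$ the set of $f\in\mathcal P$ that satisfy $(A_3)$, (1) and $R_f\le R$.

A *section method* knows $q,\mu,R$ and $\delta$. It chooses points $x$ adaptively, possibly at random, and receives the entire function $g(x,\cdot)$ for each of them. Whenever $g$ satisfies $(A_2)$ and lies within distance $\delta$ of a member of $\mathcal P(q,\mu,R)$, the method must almost surely return a point after finitely many requests. The number of requests is otherwise unlimited. The procedure of Corollary 4.1 is a section method.

**Theorem 5.1.** *Let $C=\mathcal H$ be infinite-dimensional, let $q>1$ and $0<\delta\le\mu R^{q-1}$, and define $E$ by (13). For every section method and every $\pi<1$, there are $f\in\mathcal P(q,\mu,R)$ and $g$ with $d(f,g)\le\delta$ such that the output $\hat x$ for the data $g$ satisfies*
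$$\|\hat x-x^*\|>E/128$$
*with probability at least $\pi$. Both bifunctions are sequentially weakly continuous and affine in the second variable, and $f(x,y)=\langle\nabla\varphi(x),y-x\rangle$ for a convex $C^1$ function $\varphi$.*

*Proof.* Put $\epsilon=E/32\le R/32$ and $\sigma=8\epsilon/R$. Choose a convex $C^1$ function $\theta$ on $\mathbb R$ with
$$\theta=0\ \text{ on }(-\infty,0],\qquad0\le\theta'\le1,\qquad\theta(u)\ge u-\sigma\epsilon/4 .$$
On $\mathbb R^2$ define
$$\psi(t,w)=t+\theta\big(\sigma(\epsilon-w)-t/2\big),\qquad\Phi=\mu\,(2\max\{\psi,0\})^q .$$
Both functions are convex and $C^1$, and $\partial_t\psi\ge1/2$.

Take an orthonormal sequence $e_0,e_1,\dots$ and put $t(x)=R/2+\langle x,e_0\rangle$. Define
$$\varphi_0(x)=\Phi(t(x),0),\qquad\varphi_m(x)=\Phi(t(x),\langle x,e_m\rangle)\quad(m\ge1),$$
and let $f_m(x,y)=\langle\nabla\varphi_m(x),y-x\rangle$ for $m\ge0$.

*Claim 1: Every $f_m$ belongs to $\mathcal P(q,\mu,R)$. For $m\ge1$, its nearest solution $x_m^*$ satisfies $\langle x_m^*,e_m\rangle>\epsilon/2$.*

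The gradient $\nabla\varphi_m$ is monotone and is a continuous function of at most two coordinates. So $f_m$ is pseudomonotone and sequentially weakly continuous, and Remark 2.1 applies. Its solution set $S_m$ is the zero set of $\varphi_m$.

Moving in the direction $-e_0$ decreases $\psi$ at rate at least $1/2$. Hence $S_m\neq\emptyset$ and $\varphi_m(x)\ge\mu\,\mathrm{dist}(x,S_m)^q$. By convexity, $f_m(x,p)\le-\varphi_m(x)$ for $p\in S_m$. This proves (1).

Since $\psi(-2\sigma\epsilon,0)\le0$, we have $R_{f_0}\le R/2+2\sigma\epsilon\le R$. Since $\psi(0,\epsilon)=0$, we have $R_{f_m}^2\le R^2/4+\epsilon^2\le R^2$ for $m\ge1$.

Now let $m\ge1$, $x\in S_m$ and $\langle x,e_m\rangle\le\epsilon/2$. From $\psi\le0$ we first get $t(x)\le0$, and then $t(x)\le-\theta(\sigma\epsilon/2)\le-\sigma\epsilon/4$. Consequently
$$\|x\|^2\ge(R/2+\sigma\epsilon/4)^2\ge R^2/4+2\epsilon^2 ,$$
so $x\neq x_m^*$.

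*Claim 2: There is $\zeta\in(0,\epsilon/4]$, independent of $m\ge1$, such that $\|\nabla\varphi_m(x)-\nabla\varphi_0(x)\|\le\delta$ whenever $|\langle x,e_m\rangle|\le2\zeta$.*

Put $D(t,w)=\nabla\Phi(t,w)-(\partial_t\Phi(t,0),0)$. Then $D(t,0)=(0,\partial_w\Phi(t,0))$, which vanishes for $t\ge2\sigma\epsilon$. For smaller $t$ we have $\psi(t,0)\le2\sigma\epsilon$. Therefore, for all $t$,
$$\|D(t,0)\|\le\mu q\,2^q(2\sigma\epsilon)^{q-1}\sigma=\frac q2\,32^q\,\frac{\mu\epsilon^{2q-1}}{R^q}=\frac q2\,32^{1-q}\,\delta\le\frac\delta2 .$$

For $|w|\le\epsilon$ and $t\ge4\sigma\epsilon$, the argument of $\theta$ is nonpositive. For $|w|\le\epsilon$ and $t\le-4\sigma\epsilon$, we have $\psi\le0$. In both regions $D=0$. The claim follows from uniform continuity of $D$ on the remaining rectangle.

*Claim 3: The method fails on $f_m$ for large $m$.* Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-\zeta,\zeta]$ and to $0$ outside $[-2\zeta,2\zeta]$. Define
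$$g_m(x,y)=f_m(x,y)+\chi(\langle x,e_m\rangle)\big(f_0(x,y)-f_m(x,y)\big).$$
This bifunction is sequentially weakly continuous and affine in $y$. By Claim 2, $d(f_m,g_m)\le\delta$. Also $g_m(x,\cdot)=f_0(x,\cdot)$ whenever $x$ lies in the slab $|\langle x,e_m\rangle|\le\zeta$.

Run the method on the data $f_0$. By Claim 1 it stops almost surely. Its finitely many requested points and its output all have $e_m$-coordinates tending to zero as $m\to\infty$. So, for some $m$, they all lie in the slab with probability at least $\pi$.

On this event, the run on $g_m$ with the same random choices receives the same answers and returns the same point. Its distance from $x_m^*$ exceeds $\epsilon/2-\zeta\ge\epsilon/4=E/128$. Take $f=f_m$ and $g=g_m$. □

**Remark 5.1.** Theorem 5.1 does not follow from the sensitivity of $x^*$ to the data. If two members of $\mathcal P(q,\mu,R)$ are at distance at most $2\delta$, then (1) puts their solution sets within Hausdorff distance $h=(2\delta/\mu)^{1/(q-1)}$. Their nearest solutions differ by at most $\sqrt{2Rh}=O(\delta^{1/(2q-2)})$, which is of smaller order than $E$. The exponent $1/(2q-1)$ comes from seeing only finitely many sections in infinite dimension.

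**Conclusion.** Under $(A_1)$–$(A_3)$, the nearest solution of a solvable pseudomonotone equilibrium problem can be approximated strongly from data that have lost both pseudomonotonicity and solvability. Data errors affect the iterates to the same order $\delta/\alpha$ as in the monotone theory. Under growth of order $q>1$, the resulting accuracy has optimal worst-case order among section methods in infinite dimension. We have not treated perturbations of $C$, and we make no optimality claim for the number of subproblems solved by Algorithm 1.
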